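\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Ll}{\mathcal L}
\newcommand{\Uu}{\mathcal U}
\newcommand{\Ww}{\mathcal W}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LIM}{\operatorname{LIM}}

\begin{document}

\title[The non-uniqueness of information metrics]{The non-uniqueness of information metrics at the border of square integrability}
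\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On square integrable scores, the Fisher metric is known to be the only continuous metric, up to a constant, that is monotone under statistics and invariant under sufficient statistics. We show that uniqueness fails completely on the class of scores with tails $O(t^{-2}(\ln t)^{-\alpha})$, $\alpha\ge0$. This class is slightly larger than $L^2$ for $\alpha=0$ and slightly smaller for $\alpha>1$. Every closed manifold parametrizes a single statistical model on which every continuous Riemannian metric is induced by a monotone invariant metric defined on this class. The metrics we construct vanish on bounded scores and are continuous on all images of the model under statistics. We also classify the monotone invariant metrics on every linear class of integrable scores that contains the bounded ones and is stable under push-forward and pull-back by statistics. A score of infinite variance has finite non-zero length in some such metric if and only if it obeys the central limit theorem along a subsequence, with uniformly integrable normalized sums.
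\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The Fisher metric owes its place in information geometry to uniqueness theorems, which say that no other metric responds correctly to data processing. On infinite sample spaces such a theorem has to specify which functions may occur as scores, that is, as logarithmic derivatives of a model. The choice made in \cite{AJLS,Le} is $L^2$, which is exactly the domain on which the Fisher metric is finite. How much of the conclusion is due to this choice?

To make the question precise we keep the two axioms of L\^e \cite[Definition 1.1]{Le} and let the domain vary. Sample spaces are separable metrizable spaces with their Borel $\sigma$-algebras, and they carry probability measures. A \emph{statistic} is a Borel map $\kappa:\Om\to\Om'$. It sends a score $f\in L^1(\mu)$ to the score $\kappa_*f:=d\kappa_*(f\mu)/d\kappa_*\mu$, so that $(\kappa_*f)\circ\kappa=\E[f\mid\kappa]$. If $\kappa$ is sufficient for a model, then the scores of the model are functions of $\kappa$.

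\begin{definition}\label{def:info}
A \emph{score class} $\Ee$ assigns to every $(\Om,\mu)$ a linear space $\Ee(\mu)$ with $L^\infty(\mu)\subset\Ee(\mu)\subset L^1(\mu)$, in such a way that $\kappa_*f\in\Ee(\kappa_*\mu)$ and $h\circ\kappa\in\Ee(\mu)$ for every statistic $\kappa$ and all $f\in\Ee(\mu)$, $h\in\Ee(\kappa_*\mu)$. We write $\Ee_0(\mu)$ for the subspace of centered functions. An \emph{information metric on $\Ee$} is a family of non-negative definite quadratic forms $F_\mu:\Ee_0(\mu)\to[0,\infty)$ such that for every statistic $\kappa$
\begin{enumerate}
\item $F_{\kappa_*\mu}(\kappa_*f)\le F_\mu(f)$ for all $f\in\Ee_0(\mu)$;
\item $F_{\kappa_*\mu}(h)=F_\mu(h\circ\kappa)$ for all $h\in\Ee_0(\kappa_*\mu)$.
\end{enumerate}
\end{definition}

On a statistical model $(M,\Om,\mu,p)$ with densities $\bar p$ (Definition \ref{def:model}) whose scores lie in $\Ee$, an information metric induces the form
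\[
(p^*F)(V):=F_{p(x)}(\partial_V\ln\bar p(x)),\qquad V\in T_xM.
\]
Thus locality is built into Definition \ref{def:info}. Continuity is not assumed, and we prove it where we claim it. The basic example is the Fisher metric $g^F_\mu(f)=\int f^2d\mu$ on the class $L^2$.

Chentsov \cite{Chentsov} proved the uniqueness of $g^F$ on finite sample spaces. For general sample spaces and forms continuous on $L^2$, Ay, Jost, L\^e and Schwachh\"ofer \cite{AJLS,SAJL} derived uniqueness from (2). L\^e \cite[Theorem 1.4]{Le} derived it from (1) together with strong continuity, a form of joint continuity in the measure and the score. This made precise a passage to the limit from finite sample spaces proposed by Amari and Nagaoka \cite[p.~39]{AN}. Other characterizations use diffeomorphism invariance \cite{BBM} or the behavior under independent repetition \cite{Dowty,Matsumoto}. All of them end with the Fisher metric. For models that have no Fisher metric, Labouriau \cite{Labouriau} recently studied Riemannian structures obtained by giving up invariance under sufficient statistics.

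We show that a logarithmic change of the domain, in either direction, produces an abundance of metrics satisfying both axioms. For $\alpha\ge0$ let $\Ww_\alpha$ be the class of functions with
\[
\mu(|f|>t)=O\big(t^{-2}(\ln t)^{-\alpha}\big)\qquad\text{as }t\to\infty.
\]
It is a score class (Example \ref{ex:classes}), and for $\alpha>1$ we have
\[
\bigcup_{k>2}L^k\ \subset\ \Ww_\alpha\ \subset\ L^2\ \subset\ \Ww_0\ \subset\ \bigcap_{1\le k<2}L^k.
\]

\begin{theorem}[The non-uniqueness of information metrics]\label{thm:universal}
Let $M$ be a closed smooth manifold and $\alpha\ge0$. There is a statistical model $p$ with parameter space $M$ and sample space $[0,1]$ that has the following properties.
\begin{enumerate}
\item[(a)] Its densities are smooth in the parameter and lie between $1/2$ and $3/2$. The model and all its images $\kappa_*p$ under statistics have scores in $\Ww_\alpha$. They are $k$-integrable for $1\le k<2$, and $2$-integrable if $\alpha>1$.
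\item[(b)] For every continuous Riemannian metric $\gamma$ on $M$ there is an information metric $F$ on $\Ww_\alpha$ with $p^*F=\gamma$. It can be chosen so that $(\kappa_*p)^*F$ is continuous on $M$ for every statistic $\kappa$, and so that $F$ vanishes on all scores in $\bigcup_{k>2}L^k$.
\end{enumerate}
\end{theorem}

The model is chosen before the metric $\gamma$. This distinguishes the statement from embedding theorems such as \cite{LeEmb}, where a prescribed metric is realized as the Fisher metric of a model depending on it. When $\alpha>1$ we can add $g^F$ to $F$.

\begin{corollary}\label{cor:fisher}
Let $\alpha>1$ and let $p$ be the $2$-integrable model of Theorem \ref{thm:universal}. Let $\gamma$ be a continuous Riemannian metric such that $\gamma-p^*g^F$ is positive definite. Then $\gamma$ is induced by a positive definite information metric on $\Ww_\alpha$ that equals $g^F$ on all scores in $\bigcup_{k>2}L^k$ and is continuous on all images of $p$. Conversely, an information metric on $\Ww_\alpha$ that equals $g^F$ on finite sample spaces induces a form $\ge p^*g^F$.
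\end{corollary}

So even on a $2$-integrable model, the two axioms, continuity on all images, and the values on finite sample spaces yield only a lower bound for the metric. L\^e's theorem is not contradicted, since these metrics have no continuous extension to $L^2$. On the class $L^2$ itself, Definition \ref{def:info} still admits only multiples of $g^F$ (Remark \ref{rem:L2}).

Our second result describes all information metrics on all score classes. For $f\in L^1(\mu)$ put
\begin{equation}\label{eq:rho}
\pi_f(t):=\int(|f|-t)_+\,d\mu,\qquad\rho_f(t):=t\,\pi_f(t).
\end{equation}
Let $I(\Ee)$ be the space of Borel functions $\varphi$ on $(0,\infty)$ such that $|\varphi|\le\rho_g$ for some $g$ of class $\Ee$. An \emph{invariant functional} on $I(\Ee)$ is a positive linear functional $\Lambda$ with $\Lambda(\varphi(\lambda\,\cdot))=\Lambda(\varphi)$ for all $\lambda>0$.

\begin{theorem}[The classification of information metrics]\label{thm:class}
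The information metrics on a score class $\Ee$ are exactly the families $F_\mu(f)=\Lambda(\rho_f)$, where $\Lambda$ is an invariant functional on $I(\Ee)$.
\end{theorem}

The Fisher metric corresponds to the Haar integral $\Lambda(\varphi)=2\int_0^\infty\varphi\,dt/t$ of the multiplicative group. The metrics of Theorem \ref{thm:universal} correspond to invariant means at infinity.

From Theorem \ref{thm:class} we determine all forms that information metrics can induce on a given finite-dimensional tangent space (Theorem \ref{thm:cone}). We also find exactly which square integrable scores generate a class on which the Fisher metric is unique (Corollary \ref{cor:unique}). For infinite Fisher information the first question is existence, and it has the following answer.

\begin{theorem}[The existence of information metrics]\label{thm:clt}
Let $f\in L^1(\mu)$ be centered with $\int f^2d\mu=\infty$, and let $S_n$ be the sum of $n$ independent copies of $f$. The following are equivalent.
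\begin{enumerate}
\item[(a)] $F_\mu(f)>0$ for some information metric $F$ on some score class containing $f$.
\item[(b)] $\displaystyle\liminf_{t\to\infty}\ \frac{t\int_{|f|>t}|f|\,d\mu}{\int_{|f|\le t}f^2\,d\mu}=0$.
\item[(c)] There are $n_j\to\infty$ and $B_j>0$ such that the variables $S_{n_j}/B_j$ are uniformly integrable and converge in law to $N(0,1)$.
\end{enumerate}
These conditions hold whenever $f\in L^k(\mu)$ for all $1\le k<2$.
\end{theorem}

Section \ref{sec:prelim} collects basic facts on score classes. Theorem \ref{thm:class} is proved in Section \ref{sec:class}. Section \ref{sec:universal} constructs the model of Theorem \ref{thm:universal}. Section \ref{sec:cone} treats a single tangent space and contains the proof of Theorem \ref{thm:clt}. The appendix identifies the information metrics on $\Ww_0$ with multiples of Banach limits.

The idea of averaging over scales comes from the theory of singular traces, begun by Dixmier \cite{Dixmier} and developed for function spaces in \cite{DPSS}. Theorem \ref{thm:class} and the appendix are modeled on Pietsch's correspondence between traces and shift-invariant functionals, in the form given in \cite{SSUZ}. The criteria of Section \ref{sec:cone} have analogues in the existence criteria for singular traces \cite{Varga,AGPS} and in Lorentz's description of almost convergence \cite{Lorentz}. The equivalence of (b) and (c) is a variant of L\'evy's criterion for partial attraction to the normal law \cite{Levy}; our contribution to Theorem \ref{thm:clt} is the equivalence with (a). For finite Fisher information, normal approximation was already used in \cite{Matsumoto,Dowty}. Finally, Balsubramani \cite[\S12.1]{Bal} has observed a related phenomenon for divergences: an additive monotone functional can vanish on all bounded tuples of distributions and be non-zero on a larger class.

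\section{Statistical models and score classes}\label{sec:prelim}

We need only finite-dimensional parameter spaces.

\begin{definition}[{\cite[Definition 2.4]{AJLS}, \cite[Definition 2.1]{Le}}]\label{def:model}
Let $k\ge1$. A \emph{$k$-integrable statistical model} $(M,\Om,\mu,p)$ is a family of probability measures $p(x)=\bar p(x,\cdot)\mu$ with positive densities, depending continuously in $L^1(\mu)$ on a point $x$ of a manifold $M$, with two further properties. The function $\ln\bar p(\cdot,\om)$ is of class $C^1$ for almost every $\om$. For every continuous vector field $V$, the function $x\mapsto\|\partial_V\ln\bar p(x)\|_{L^k(p(x))}$ is finite and continuous.
\end{definition}

The functions in \eqref{eq:rho} depend only on the law of $|f|$. For fixed $t$ they are convex in $f$ and non-decreasing in $|f|$. For fixed $f$, the function $\pi_f$ is non-increasing. Direct computation and Jensen's inequality give
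\begin{gather}
\rho_{\lambda f}(t)=\lambda^2\rho_f(t/\lambda)\quad(\lambda>0),\qquad\rho_{\kappa_*f}\le\rho_f,\label{eq:scale}\\
\rho_f+\rho_g\le\rho_{|f|+|g|},\qquad\rho_{f+g}=\rho_f+\rho_g\quad\text{if }fg=0.\label{eq:add}
\end{gather}
In particular $C\rho_f\le\rho_{Cf}$ for $C\ge1$. Any two functions of class $\Ee$ can be pulled back to a product space, so $I(\Ee)$ is a linear space stable under dilations. A constant $C>0$ has $\rho_C(t)=t(C-t)_+$. Hence $I(\Ee)$ contains every bounded Borel function that is $O(t)$ at zero and vanishes for large $t$.

We shall also use the primitive
\begin{equation}\label{eq:H}
H_f(t):=2\int_0^t\rho_f(s)\frac{ds}s=\int_{|f|\le t}f^2\,d\mu+\int_{|f|>t}(2t|f|-t^2)\,d\mu,
\end{equation}
which increases to $\|f\|_2^2$ as $t\to\infty$. The letter $\eps$ denotes an independent fair sign, realized on $\Om\times\{\pm1\}$.

\begin{lemma}\label{lem:order}
Let $\Ee$ be a score class and $F$ an information metric on it.
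\begin{enumerate}
\item[(i)] Whether $f$ is of class $\Ee$ depends only on the law of $f$, and so does the value $F_\mu(f)$.
\item[(ii)] If $f$ is of class $\Ee$ and $\rho_g\le\rho_f$, then $g$ is of class $\Ee$ and $F(\eps g)\le F(\eps f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), regard $f$ as a statistic $\kappa:\Om\to\R$. Then $\kappa_*f=\mathrm{id}$ and $f=\mathrm{id}\circ\kappa$, and Definition \ref{def:info} applies. From now on we omit the subscript $\mu$.

Let $f$ be of class $\Ee$ and $A$ a Borel set. The function $\E[f\mid f\one_A]$ differs from $f\one_A$ by a multiple of an indicator, so $f\one_A$ is of class $\Ee$. It follows that multiplication by a $\pm1$-valued function preserves $\Ee$. In particular, a function $g$ is of class $\Ee$ if and only if $\eps g$ is.

Strassen's theorem \cite{Strassen} states that integrable random variables $Y,Z$ with equal means and $\E(Y-t)_+\le\E(Z-t)_+$ for all real $t$ admit a coupling with $\E[Z\mid Y]=Y$. We have
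\[
\E(\eps g-t)_+=(-t)_++\tfrac12\pi_g(|t|),
\]
so the theorem applies to $Y=\eps g$ and $Z=\eps f$. Now (ii) follows from (i) and Definition \ref{def:info}, applied to the statistic $Y$.
\end{proof}

\begin{example}\label{ex:classes}
1. For a non-zero integrable function $u$, let $\Ee[u]$ consist of all $g$ with $\rho_g\le\rho_{Cu}$ for some $C>0$. It is linear by convexity, it contains the bounded functions by Jensen's inequality, and it is stable under statistics by \eqref{eq:scale}. By Lemma \ref{lem:order} (with $F=0$) it is the smallest score class containing $u$.

2. We have $t\,\mu(|f|>2t)\le\pi_f(t)=\int_t^\infty\mu(|f|>s)\,ds$. Therefore $f\in\Ww_\alpha$ if and only if $\rho_f(t)=O((\ln t)^{-\alpha})$ as $t\to\infty$. It follows that $\Ww_\alpha=\Ee[u]$ for any $u$ whose tail has the exact order $t^{-2}(\ln t)^{-\alpha}$. In particular $\Ww_\alpha$ is a score class.
\end{example}

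\section{The classification of information metrics}\label{sec:class}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Let $\Lambda$ be an invariant functional and put $Q(f):=\Lambda(\rho_f)\ge0$ for $f\in\Ee(\mu)$. Condition (1) follows from \eqref{eq:scale}, and (2) holds because $\rho_f$ depends only on the law of $f$. We must show that $Q$ is a quadratic form.

By \eqref{eq:scale} and invariance, $Q(\lambda f)=\lambda^2Q(f)$. Fix $0\le w\in\Ee(\mu)$. By \eqref{eq:add}, the formula $\tau(A):=Q(w\one_A)$ defines a finite, finitely additive measure, and
\begin{equation}\label{eq:fa}
Q(\phi w)=\int\phi^2\,d\tau
\end{equation}
for simple functions $\phi$. If $\phi$ is bounded and Borel, then $|\phi|$ lies between two non-negative simple functions with arbitrarily small uniform distance. As $Q(f)$ is monotone in $|f|$, formula \eqref{eq:fa} extends to such $\phi$. Hence $Q$ is a quadratic form on $wL^\infty(\mu)$. Every finite subset of $\Ee(\mu)$ lies in a space of this form, so $Q$ is a quadratic form on $\Ee(\mu)$.

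Conversely, let $F$ be an information metric. Put $Q(f):=F(\eps f)$ for every $f$ of class $\Ee$, centered or not.

\emph{Step 1: disjoint scores are orthogonal.} Let $f,g\in\Ee_0(\mu)$ and $fg=0$. The function $g$ is centered and vanishes outside $\{f=0\}$, so $\E[g\mid f]=0$. Conditions (1) and (2) give $F(f)\le F(f+sg)$ for all real $s$. Thus $f$ and $g$ are $F$-orthogonal.

Applying this to $\eps f$ and $\eps g$, we find that $Q$ is additive on functions with disjoint supports. Applying it to $f\one_{\eps=1}$ and $f\one_{\eps=-1}$, whose sum is $f$ and whose difference is $\eps f$, we find that $Q(f)=F(f)$ for centered $f$.

\emph{Step 2: $Q(f)$ is linear in $\rho_f$.} Realize $f_1,\dots,f_n$ of class $\Ee$ on one space, together with an independent index $J$ uniform on $\{1,\dots,n\}$. For fixed $i$, the numbers $Q(f_i\one_{J=j})$ are equal by Lemma \ref{lem:order}(i), and their sum over $j$ is $Q(f_i)$. Hence the mixture $f_J=\sum_if_i\one_{J=i}$ satisfies
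\[
Q(f_J)=\frac1n\sum_iQ(f_i),\qquad\rho_{f_J}=\frac1n\sum_i\rho_{f_i}.
\]
We claim that
\begin{equation}\label{eq:pos}
\sum_ic_i\rho_{f_i}\ge0\quad\Longrightarrow\quad\sum_ic_iQ(f_i)\ge0.
\end{equation}
For integers $c_i$, list the functions with positive coefficients and those with negative coefficients, with multiplicities, and pad the shorter list with zeros. Lemma \ref{lem:order}(ii), applied to the two mixtures, gives \eqref{eq:pos}. The rational case follows. Real coefficients can be approximated from above by rational ones, and this preserves the hypothesis because $\rho_{f_i}\ge0$.

By \eqref{eq:pos}, the rule $\Lambda_0(\rho_f):=Q(f)$ defines a positive linear functional on the linear span of the functions $\rho_f$. By \eqref{eq:scale} this span is stable under dilations, and
\[
\Lambda_0(\rho_f(\cdot/\lambda))=\lambda^{-2}Q(\lambda f)=\Lambda_0(\rho_f).
\]

\emph{Step 3: extension.} Every element of $I(\Ee)$ is dominated in absolute value by an element of the span. By the M.~Riesz extension theorem, $\Lambda_0$ extends to a positive linear functional $\Lambda_1$ on $I(\Ee)$. If $|\varphi|\le\rho_g$, then the function $\lambda\mapsto\Lambda_1(\varphi(\lambda\,\cdot))$ is bounded by $Q(g)$. The discrete abelian group $(0,\infty)$ has an invariant mean. Let $\Lambda(\varphi)$ be the mean of this function. Then $\Lambda$ is an invariant functional extending $\Lambda_0$, and $\Lambda(\rho_f)=F(f)$ for centered $f$.
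\end{proof}

The next lemma is our tool for evaluating invariant functionals. We write $\Delta\Phi(t):=\Phi(2t)-\Phi(t)$.

\begin{lemma}\label{lem:delta}
Let $\Lambda$ be an invariant functional on $I(\Ee)$, let $g$ be of class $\Ee$, and suppose that $H_g-\Phi\in I(\Ee)$. Then $\Delta\Phi\in I(\Ee)$ and $\Lambda(\Delta\Phi)=2\ln2\cdot\Lambda(\rho_g)$.
\end{lemma}

\begin{proof}
Since $\Lambda(\Delta e)=0$ for $e\in I(\Ee)$, we may assume that $\Phi=H_g$. We have
\[
\Delta H_g(t)=2\int_1^2\lambda^{-1}\rho_g(\lambda t)\,d\lambda.
\]
The integrand equals $t\pi_g(\lambda t)$, so it is non-increasing in $\lambda$. Hence $\Delta H_g$ lies between the right and the left Riemann sums for any partition of $[1,2]$. These sums belong to $I(\Ee)$, and $\Lambda$ maps them to Riemann sums of $2\Lambda(\rho_g)\int_1^2d\lambda/\lambda$. Now refine the partition.
\end{proof}

On bounded scores we recover the conclusion of Chentsov's theorem.

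\begin{corollary}\label{cor:bounded}
Let $\Lambda$ be an invariant functional on $I(\Ee)$, and put $c:=\Lambda(\one_{[1/2,1)})/(2\ln2)$. Let $g$ be of class $\Ee$. If $g\in L^2$ and $\|g\|_2^2-H_g(t)$ is dominated for large $t$ by an element of $I(\Ee)$, then $\Lambda(\rho_g)=c\|g\|_2^2$. This applies to every bounded $g$. For all $g$ of class $\Ee$ we have $\Lambda(\rho_g)\ge c\|g\|_2^2$, with the convention $0\cdot\infty=0$.
\end{corollary}

\begin{proof}
Since $H_g(t)\le2t\|g\|_1$, Lemma \ref{lem:delta} applies with $\Phi=\|g\|_2^2\one_{[1,\infty)}$. This proves the equality. The inequality follows by comparing $g$ with $\min(|g|,n)$ and letting $n\to\infty$.
\end{proof}

\begin{remark}\label{rem:L2}
1. If $\Ee$ contains a function of infinite variance, then $c=0$. So on $\Ww_0$ every information metric vanishes on bounded scores.

2. Let $\Ee=L^2$ and $f\in L^2$. Choose $t_n\uparrow\infty$ so that $f_n:=f\one_{|f|>t_n}$ has norm at most $2^{-n}$. Then $w:=\sum|f_n|$ belongs to $L^2$ and $n|f_n|\le w$. Hence $\Lambda(\rho_{f_n})\le n^{-2}\Lambda(\rho_w)\to0$. By \eqref{eq:add} and Corollary \ref{cor:bounded}, $\Lambda(\rho_f)=c\|f\|_2^2$. Thus Theorem \ref{thm:universal} does require a change of domain; omitting continuity from the definition is not enough.
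\end{remark}

\section{The non-uniqueness of information metrics}\label{sec:universal}

In this section $\alpha\ge0$ is fixed. Divide the positive integers into consecutive intervals $K_1,K_2,\dots$, where $K_m$ has $m^2$ elements. Divide $K_m$ into consecutive blocks $K_{m,1},\dots,K_{m,m}$ of $m$ elements each. Write $m(n)=m$ if $n\in K_m$, so that $n$ has the order $m(n)^3$. Put
\[
w_m:=m^{-3\alpha},\qquad J_m:=\bigcup_{n\in K_m}[2^n,2^{n+1}).
\]

\subsection{Invariant functionals on $I(\Ww_\alpha)$}
For a free ultrafilter $\Uu$ on the positive integers define
\begin{equation}\label{eq:LU}
\Lambda_\Uu(\varphi):=\lim_{m\to\Uu}\frac2{m^2w_m}\int_{J_m}\varphi(t)\frac{dt}t,\qquad\varphi\in I(\Ww_\alpha).
\end{equation}
The interval $J_m$ has logarithmic length $m^2\ln2$. By Example \ref{ex:classes}, $\varphi=O(w_m)$ on $J_m$ and on any fixed dilate of $J_m$. So the limit is finite, and a dilation of $\varphi$ changes the integral by $O(w_m)$. Thus $\Lambda_\Uu$ is an invariant functional. By Theorem \ref{thm:class} it defines an information metric $F_\Uu$ on $\Ww_\alpha$. For $k>2$ we have $\rho_f(t)\le t^{2-k}\|f\|_k^k$, so $F_\Uu$ vanishes on scores in $L^k$.

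The following lemma makes no assumption on supports. This is what allows us to apply it after an arbitrary statistic.

\begin{lemma}\label{lem:blocks}
Let $g_1,g_2,\dots$ be functions on a probability space such that, for some $C$,
\[
|g_n|\le C2^n,\qquad\|g_n\|_1\le C2^{-n}w_{m(n)}.
\]
Then $g:=\sum g_n$ belongs to $\Ww_\alpha$, and
\[
\Lambda_\Uu(\rho_g)=\lim_{m\to\Uu}\frac1{m^2w_m}\sum_{j=1}^m\Big\|\sum_{n\in K_{m,j}}g_n\Big\|_2^2.
\]
\end{lemma}

\begin{proof}
By homogeneity we may take $C=1$. Since $w_m$ is non-increasing,
\begin{equation}\label{eq:geo}
\sum_{l<n}|g_l|\le2^n,\qquad\sum_{l\ge n}\|g_l\|_1\le2^{1-n}w_{m(n)}.
\end{equation}
Hence $\rho_g(t)\le4w_{m(n)}$ for $2^n\le t<2^{n+1}$, and $g\in\Ww_\alpha$.

Fix a block $K_{m,j}=\{r,\dots,s-1\}$ and put $a=2^r$, $b=2^s$. Write $g=g^-+g^0+g^+$, where the three terms are the sums over $n<r$, over the block, and over $n\ge s$. By \eqref{eq:geo},
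\[
|g^-|\le a,\qquad|g^0|\le b,\qquad\|g^0\|_1\le2w_m/a,\qquad\|g^+\|_1\le2w_m/b.
\]
For $t\ge a$ the first and the last bound give
\[
\pi_{g^0}(t+a)-2w_m/b\ \le\ \pi_g(t)\ \le\ \pi_{g^0}(t-a)+2w_m/b.
\]
The function $\pi_{g^0}$ vanishes beyond $b$, its total integral is $\frac12\|g^0\|_2^2$, and its integral over $[0,2a]$ is at most $2a\|g^0\|_1\le4w_m$. Integrating the last display over $[a,b]$, we obtain
\[
\Big|\,2\int_a^b\rho_g(t)\frac{dt}t-\|g^0\|_2^2\,\Big|\le12w_m.
\]
Summing over the $m$ blocks of $K_m$ gives an error of at most $12mw_m$, which disappears in the limit \eqref{eq:LU}.
\end{proof}

\subsection{The model}
Give $M$ an auxiliary smooth Riemannian metric, with norm $|\cdot|$. The space $C^1(M)$ is separable, and smooth functions are dense in it. So we can choose smooth functions $h_1,h_2,\dots$ with $|dh_m|\le1$ such that every $h\in C^1(M)$ with $|dh|\le1$ is the $C^1$-limit of a subsequence.

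For each $m$ we also choose smooth functions $\sigma_{m,1},\dots,\sigma_{m,m}$ on $\R$ such that
\begin{gather}
|\sigma_{m,j}|\le4^{-\max K_m},\qquad|\sigma_{m,j}'|\le1,\label{eq:wave1}\\
\#\{j:|\sigma_{m,j}'(y)|\ne1\}\le1\quad\text{for every }y\in\R.\label{eq:wave2}
\end{gather}
To obtain them, put $\ell=4^{-\max K_m}$ and take the triangular wave $y\mapsto\operatorname{dist}(y,2\ell\mathbb Z)$. Convolve it with a smooth probability density supported in $(-\ell/(2m),\ell/(2m))$, and translate the result by $j\ell/m$. The rounded corners of different translates are disjoint, which gives \eqref{eq:wave2}.

For $n\in K_{m,j}$ put $c_n:=\sigma_{m,j}\circ h_m$. By \eqref{eq:wave1}, $|c_n|\le4^{-n}$ and $|dc_n|\le1$.

Let $\mu$ be Lebesgue measure on $[0,1]$, and choose disjoint intervals $A_n$ of lengths $4^{-n}w_{m(n)}$. Let $u_n$ equal $2^n$ on one half of $A_n$, $-2^n$ on the other half, and zero elsewhere. Then
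\begin{equation}\label{eq:un}
\int u_n\,d\mu=0,\qquad\|u_n\|_1=2^{-n}w_{m(n)},\qquad\|u_n\|_2^2=w_{m(n)}.
\end{equation}
By Lemma \ref{lem:blocks}, $u:=\sum|u_n|$ belongs to $\Ww_\alpha$. Our model is
\[
\bar p(x,\om):=1+\sum_{n\ge1}c_n(x)u_n(\om).
\]
At most one term is non-zero at each $\om$, and $|\bar p-1|\le2^{-n}$ on $A_n$. So these are probability densities, smooth in $x$, with values in $[1/2,3/2]$.

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Let $\kappa$ be any statistic on $[0,1]$, possibly the identity. Put $\nu=\kappa_*\mu$, $v_n=\kappa_*u_n$ and $q=\kappa_*p$. Outside a single $\nu$-null set we have
\[
\sum_n2^{-n}|v_n|\le1,\qquad\sum_n|v_n|\le\kappa_*u<\infty.
\]
The density of $q(x)$ with respect to $\nu$ is $\bar q(x)=1+\sum c_n(x)v_n$, and it lies in $[1/2,3/2]$. Since $|c_nv_n|\le2^{-n}$, the map $x\mapsto\bar q(x)$ is continuous into $L^\infty(\nu)$. Outside the null set the differentiated series converges uniformly in $x$. So $\bar q$ is of class $C^1$ in $x$, and
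\[
|\partial_V\ln\bar q(x)|\le2|V|\,\kappa_*u.
\]
By dominated convergence, $q$ is $k$-integrable whenever $u\in L^k(\mu)$. This is the case for $1\le k<2$, and for $k=2$ if $\alpha>1$.

The score of $q$ in the direction $V\in T_xM$ is $\sum g_n$, where $g_n:=dc_n(V)v_n/\bar q(x)$. By \eqref{eq:un},
\[
|g_n|\le2|V|2^n,\qquad\|g_n\|_{L^1(q(x))}\le|V|2^{-n}w_{m(n)}.
\]
Lemma \ref{lem:blocks}, applied with the measure $q(x)$, shows that the score lies in $\Ww_\alpha$. This completes the proof of (a). The same lemma gives
\begin{equation}\label{eq:image}
(q^*F_\Uu)(V)=\lim_{m\to\Uu}\ dh_m(V)^2\cdot\frac1m\sum_{j=1}^m\sigma_{m,j}'(h_m(x))^2\,\theta_{m,j}(x),
\end{equation}
where
\[
\theta_{m,j}(x):=\frac1{mw_m}\int\Big(\sum_{n\in K_{m,j}}v_n\Big)^2\frac{d\nu}{\bar q(x)}.
\]
The operator $\kappa_*$ contracts the $L^2$-norm, so \eqref{eq:un} gives $\int(\sum_{n\in K_{m,j}}v_n)^2d\nu\le mw_m$. Consequently
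\begin{equation}\label{eq:theta}
0\le\theta_{m,j}\le2,\qquad|\theta_{m,j}(x)-\theta_{m,j}(y)|\le4\|\bar q(x)-\bar q(y)\|_\infty.
\end{equation}
It follows that $\theta(x):=\lim_{m\to\Uu}\frac1m\sum_j\theta_{m,j}(x)$ is continuous on $M$. If $\kappa$ is the identity, then $\theta\equiv1$, because $|\bar p-1|\le2^{-n}$ on $A_n$.

Now let $h\in C^1(M)$ with $|dh|\le1$. Choose a subsequence of $(h_m)$ converging to $h$ in $C^1$, and a free ultrafilter $\Uu$ containing its index set. This choice does not depend on $\kappa$. By \eqref{eq:wave1}, \eqref{eq:wave2} and \eqref{eq:theta}, deleting the factors $\sigma_{m,j}'(h_m(x))^2$ changes the average in \eqref{eq:image} by at most $2/m$. Therefore
\[
q^*F_\Uu=\theta\,(dh)^2.
\]
This form is continuous for every $\kappa$, and $p^*F_\Uu=(dh)^2$. After multiplying $F_\Uu$ by a constant, we obtain the same conclusion for every $h\in C^1(M)$.

Finally, Nash's $C^1$ embedding theorem \cite{Nash} (see also \cite{DeLellis}) states that every continuous Riemannian metric $\gamma$ on a closed manifold is induced by a $C^1$ embedding into a Euclidean space. So $\gamma$ is a finite sum of forms $(dh)^2$ with $h\in C^1(M)$. The sum of the corresponding information metrics has all the properties listed in (b).
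\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fisher}]
Since $\Ww_\alpha\subset L^2$, the form $g^F$ is a positive definite information metric on $\Ww_\alpha$. It is continuous on all images of $p$ because they are $2$-integrable. Apply Theorem \ref{thm:universal} to $\gamma-p^*g^F$ and add $g^F$. The converse follows from Theorem \ref{thm:class} and Corollary \ref{cor:bounded}, with $c=1$.
\end{proof}

\begin{remark}
The infimum of the numbers $C>0$ with $\rho_g\le\rho_{Cu}$ is the natural norm $\|g\|$ on a class $\Ee[u]$. Theorem \ref{thm:class} gives $F(g)\le\Lambda(\rho_u)\|g\|^2$. So every information metric on $\Ww_\alpha$ is continuous on each fiber in the norm of that class. As for the dependence on the parameter, we have proved continuity on the images of $p$. We do not claim it on every model with scores in $\Ww_\alpha$.
\end{remark}

\section{The existence of information metrics}\label{sec:cone}

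Let $X=(f_1,\dots,f_d)^\top$ be a non-zero vector of centered integrable functions, for example the scores of a model at one point. By Lemma \ref{lem:order}, the smallest score class containing all the $f_i$ is $\Ee[|X|]$, where $|X|$ is the Euclidean norm. The \emph{Gram matrix} of an information metric $F$ on this class is the symmetric matrix $\Sigma$ with $v^\top\Sigma v=F(v^\top X)$. Put
\[
G(a,b):=\int_{a<|X|\le b}XX^\top d\mu,\qquad\beta(t):=t\int_{|X|>t}|X|\,d\mu.
\]
We call a sequence of pairs $0<a_n<b_n<\infty$ \emph{admissible} if
\[
s_n:=\tr G(a_n,b_n)>0\qquad\text{and}\qquad\beta(a_n)+\beta(b_n)=o(s_n).
\]
Let $\Ll(X)$ be the set of limits of $G(a_n,b_n)/s_n$ along admissible sequences. A diagonal argument shows that it is compact. It may be empty.

\begin{theorem}\label{thm:cone}
The set of Gram matrices of information metrics on $\Ee[|X|]$ is the convex cone generated by $\Ll(X)\cup\{0\}$.
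\end{theorem}

\begin{proof}
Write $I=I(\Ee[|X|])$. Since $\beta(t)\le4\rho_{|X|}(t/2)$, we have $\beta\in I$. For $|g|\le|X|$ and $\lambda\ge1$, formula \eqref{eq:H} gives
\begin{equation}\label{eq:key}
0\le H_g(\lambda t)-\int_{|X|\le t}g^2\,d\mu\le2\lambda\beta(t).
\end{equation}

Let $L=\lim G(a_n,b_n)/s_n$ for an admissible sequence. Choose $1\le\lambda_n\to\infty$ so slowly that $\lambda_n(\beta(a_n)+\beta(b_n))=o(s_n)$. For a free ultrafilter $\Uu$ put
\begin{equation}\label{eq:window}
\Lambda(\varphi):=\lim_{n\to\Uu}\frac2{s_n}\int_{\lambda_na_n}^{\lambda_nb_n}\varphi(t)\frac{dt}t,\qquad\varphi\in I.
\end{equation}
Let $t_n$ stand for $a_n$ or for $b_n$. By \eqref{eq:key}, for every fixed $r>0$ and $|g|\le|X|$,
\begin{equation}\label{eq:ends}
H_g(r\lambda_nt_n)=\int_{|X|\le t_n}g^2\,d\mu+o(s_n).
\end{equation}
Take $g=|X|$. Then \eqref{eq:ends} shows that the quotient in \eqref{eq:window} tends to $1$ for every dilate of $\rho_{|X|}$. It also shows that the integral of $\rho_{|X|}(t)\,dt/t$ between $r\lambda_nt_n$ and $r'\lambda_nt_n$ is $o(s_n)$ for fixed $r,r'>0$. Every $\varphi\in I$ is dominated by a multiple of a dilate of $\rho_{|X|}$. Hence $\Lambda$ is finite and invariant. Taking $g=v^\top X$ with $|v|=1$ in \eqref{eq:ends}, we get $\Lambda(\rho_g)=v^\top Lv$. So $L$ is a Gram matrix, and the same is true of every element of the cone.

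Conversely, let $\Sigma$ be the Gram matrix given by an invariant functional $\Lambda$. By \eqref{eq:key} with $\lambda=1$ and Lemma \ref{lem:delta},
\begin{equation}\label{eq:gram}
2\ln2\cdot\Sigma=\Lambda\big(t\mapsto G(t,2t)\big),
\end{equation}
where $\Lambda$ acts on each entry. The cone in the statement is closed, since $\Ll(X)$ is a compact set of matrices of trace one. Suppose that it does not contain $\Sigma$. Then there is a symmetric matrix $A$ with $\tr(A\Sigma)>0\ge\tr(AL)$ for all $L\in\Ll(X)$. After subtracting a small multiple of the identity from $A$, we may assume that both inequalities are strict.

Put $\Phi(t):=\tr(AG(0,t))$. There is $K>0$ such that
\begin{equation}\label{eq:K}
\Phi(b)-\Phi(a)\le K(\beta(a)+\beta(b))\qquad\text{for all }0<a\le b.
\end{equation}
Otherwise, pairs violating \eqref{eq:K} for $K=1,2,\dots$ would form an admissible sequence, and a subsequence would give $L\in\Ll(X)$ with $\tr(AL)\ge0$.

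The function $D(b):=\inf_{0<a\le b}(\Phi(a)+K\beta(a))$ is non-increasing, and \eqref{eq:K} gives $|\Phi-D|\le K\beta$. Thus $e:=\Phi-D$ belongs to $I$ and $\Delta\Phi\le\Delta e$. By \eqref{eq:gram},
\[
2\ln2\cdot\tr(A\Sigma)=\Lambda(\Delta\Phi)\le\Lambda(\Delta e)=0,
\]
which is a contradiction.
\end{proof}

\begin{corollary}\label{cor:unique}
Let $f\in L^2(\mu)$ be centered and non-zero. Every information metric on $\Ee[f]$ is a multiple of $g^F$ if and only if there is a constant $K$ such that
\begin{equation}\label{eq:regular}
\int_{|f|>t}f^2\,d\mu\le Kt\int_{|f|>t}|f|\,d\mu\qquad\text{for all }t\ge1.
\end{equation}
\end{corollary}

\begin{proof}
Take $X=f$. Assume \eqref{eq:regular} and let $\rho_g\le\rho_{Cf}$. Then $g\in L^2$, and for $t\ge C$
\[
\|g\|_2^2-H_g(t)=2\int_t^\infty\rho_g(s)\frac{ds}s\le C^2\int(|f|-t/C)_+^2\,d\mu\le C^2K\beta(t/C).
\]
So Corollary \ref{cor:bounded} applies to every $g$ of class $\Ee[f]$.

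If \eqref{eq:regular} fails, choose $a_n\ge1$ with $\int_{|f|>a_n}f^2d\mu>n\beta(a_n)$. Since $\beta(t)\to0$ as $t\to\infty$, sufficiently large $b_n$ make the sequence admissible. The functional \eqref{eq:window} then has $\Lambda(\rho_f)=1$ and $\Lambda(\one_{[1/2,1)})=0$. By Corollary \ref{cor:bounded}, it defines a non-zero information metric that vanishes on bounded scores.
\end{proof}

For example, \eqref{eq:regular} holds when $f$ has the Laplace distribution. In that case $\Ee[f]$ consists of the functions with a finite exponential moment. So the Fisher metric is unique on the tangent spaces of Pistone and Sempi \cite{PS}, although bounded scores are in general not dense in them.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Take $X=f$ and put $U(t):=\int_{|f|\le t}f^2d\mu$. Condition (b) reads $\liminf_{t\to\infty}\beta(t)/U(t)=0$.

\emph{(a)$\Leftrightarrow$(b).} Information metrics restrict to smaller score classes. So by Theorem \ref{thm:cone}, (a) holds if and only if an admissible sequence exists. If (b) holds, we obtain one with $a_n=1$, since $U(t)\to\infty$. Conversely, an admissible sequence has $\beta(b_n)/U(b_n)\to0$. For $t\le R$ we have $U(t)\le t\|f\|_1$ and $\beta(t)\ge t\int_{|f|>R}|f|\,d\mu$, and the last integral is positive. Hence $b_n\to\infty$, and (b) follows.

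\emph{(b)$\Rightarrow$(c).} Choose $t_j\to\infty$ with $\delta_j:=\beta(t_j)/U(t_j)\to0$, and put
\[
n_j:=\Big\lceil\frac{t_j^2}{\delta_jU(t_j)}\Big\rceil\ge\frac1{\delta_j},\qquad B_j^2:=n_jU(t_j)\sim\frac{t_j^2}{\delta_j}.
\]
Write $f=f'+f''$, where $f'$ and $f''$ are obtained by centering $f\one_{|f|\le t_j}$ and $f\one_{|f|>t_j}$. Split $S_{n_j}=S'_j+S''_j$ accordingly. We have $|f'|\le2t_j=o(B_j)$ and $\operatorname{Var}f'\sim U(t_j)$. So $S'_j/B_j$ is bounded in $L^2$ and converges to $N(0,1)$ by Lindeberg's theorem. Moreover,
\[
\frac{\E|S''_j|}{B_j}\le\frac{2n_j\beta(t_j)}{t_jB_j}=\frac{2\delta_jB_j}{t_j}\sim2\sqrt{\delta_j}\to0.
\]
This proves (c).

\emph{(c)$\Rightarrow$(b).} We omit the index $j$. Let $\chi$ be the characteristic function of $f$. Since $|\chi(s/B)|^n\to e^{-s^2/2}$, we have $|\chi(s/B)|^2\to1$ for every $s$. Thus the difference of two independent copies of $f$, divided by $B$, tends to zero in law. Hence $B\to\infty$, and the summands of $S_n/B$ form a null array.

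If the row sums of a null array converge to $N(0,1)$, then the expected number of summands exceeding $1$ in absolute value tends to $0$, and the sum of the variances of the summands truncated at $1$ tends to $1$ \cite[Theorem 5.15]{Kallenberg}. With $\eta:=\mu(|f|>B)$ this gives
\begin{equation}\label{eq:array}
n\eta\to0,\qquad\liminf nU(B)/B^2\ge1.
\end{equation}
Let $A_i$ be the event that the $i$-th summand of $S_n$ is the only one exceeding $B$ in absolute value. These events are disjoint, and their union $A$ has probability at most $n\eta$. By independence and the triangle inequality,
\[
\E(|S_n|\one_{A_i})\ge(1-\eta)^{n-1}\beta(B)/B-\eta\,\E|S_{n-1}|.
\]
Since $f$ is centered, $\E|S_{n-1}|\le\E|S_n|$. Summing over $i$ and using uniform integrability, we obtain
\[
n(1-\eta)^{n-1}\beta(B)/B\le\E(|S_n|\one_A)+n\eta\,\E|S_n|=o(B).
\]
Together with \eqref{eq:array} this gives $\beta(B)/U(B)\to0$.

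Finally, suppose that (b) fails. Consider the function
\[
Y(t):=U(t)+\beta(t)=\int|f|\min(|f|,t)\,d\mu=\int_0^t\beta(s)\frac{ds}s.
\]
For some $\delta\in(0,1)$ it satisfies $tY'=\beta\ge\delta Y$ for almost all large $t$. Hence $Y(t)\ge ct^\delta$ for large $t$, with $c>0$. On the other hand, $Y(t)\le t^{2-k}\|f\|_k^k$ for $1\le k\le2$. So $f\notin L^k$ for $2-\delta<k<2$.
\end{proof}

\section{Appendix: Weak $L^2$ and Banach limits}

A Banach limit is a positive shift-invariant linear functional of norm one on bounded sequences. The following is the counterpart, for information metrics, of the description of positive traces on the weak trace class in \cite[Corollary 4.2]{SSUZ}.

\begin{proposition}
The formula
\begin{equation}\label{eq:banach}
F(f)=\LIM\Big(\int_{2^n<|f|\le2^{n+1}}f^2\,d\mu\Big)_{n\ge0}
\end{equation}
gives a bijection between non-negative multiples $\LIM$ of Banach limits and information metrics on $\Ww_0$.
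\end{proposition}

\begin{proof}
The space $I(\Ww_0)$ consists of the Borel functions bounded in absolute value by a multiple of $\min(t,1)$. Given an invariant functional $\Lambda$, put
\begin{equation}\label{eq:lim}
\LIM(y):=\frac1{2\ln2}\,\Lambda\Big(\sum_{n\ge0}y_n\one_{[2^n,2^{n+1})}\Big).
\end{equation}
By Remark \ref{rem:L2}, $\Lambda(\one_{[1/2,1)})=0$. Hence $\LIM$ is shift-invariant, and it is clearly positive. Let $\Phi$ equal $\int_{|f|\le2^n}f^2d\mu$ on $[2^n,2^{n+1})$ for $n\ge0$, and zero on $(0,1)$. By \eqref{eq:key}, $H_f-\Phi\in I(\Ww_0)$. Lemma \ref{lem:delta} now gives \eqref{eq:banach}.

Conversely, given $\LIM$, put $\Lambda(\varphi):=2\LIM\big(\int_{2^n}^{2^{n+1}}\varphi\,dt/t\big)_{n\ge0}$. A dilation by $\lambda$ changes this sequence by $e_{n+1}-e_n$, where $e_n=\int_{2^n}^{\lambda2^n}\varphi\,dt/t$ is bounded. So $\Lambda$ is invariant, and \eqref{eq:lim} returns the given $\LIM$.

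The correspondence is injective because every sequence $y$ with values in $[0,1]$ occurs in \eqref{eq:banach}. Indeed, take a symmetric $f$ with $\mu(|f|=2^{n+1})=4^{-n-1}y_n$ and $f=0$ otherwise.
\end{proof}

\begin{example}
Consider the shifted gamma densities $(\om-x)e^{-(\om-x)}$ on $\om>x$. Their supports move, so Definition \ref{def:model} does not apply. But the family is differentiable in $L^1$, with score $f=1-(\om-x)^{-1}\in\Ww_0$, so every information metric on $\Ww_0$ induces a form on it. The Fisher information is infinite, while the sequence in \eqref{eq:banach} converges to $\ln2$. Hence every non-zero information metric on $\Ww_0$ induces a positive constant multiple of $dx^2$. This family is of the kind for which Woodroofe \cite{Woodroofe} found the estimation rate $\sqrt{n\ln n}$.
\end{example}

\end{document}
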